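# On the approximability of uncapacitated multi-plant lot-sizing with rising and falling transfer costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncapacitated multi-plant lot-sizing contains facility location as its single-period case, and facility location can be approximated within a constant factor when transport costs are symmetric. We ask whether this remains true over a planning horizon. The answer depends on the direction in which the unit transfer costs move. If they are symmetric and never fall, we give a deterministic 1.658-approximation for any number of plants and periods, with arbitrary setup, production and holding costs. If they are symmetric and never rise, the problem is as hard to approximate as set cover. More generally, suppose that advancing or reversing a transfer multiplies its cost by at most $\kappa$. Unless P = NP, the best possible ratio is then $\alpha(\kappa)+o(1)$ as $\kappa\to\infty$, where $\alpha(\kappa)$ is the root of $\alpha=1+2\kappa e^{-\alpha}$.

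## 1 Introduction

A company with several plants must decide both when and where to produce. Cunha, Kramer and Melo (2020) showed that the second decision alone makes uncapacitated multi-plant lot-sizing NP-hard, since one item and one period suffice to express uncapacitated facility location (UFL). Their reduction forbids transfers in one direction. When shipping costs the same in both directions, the single-period problem is metric UFL, which can be approximated well. In this paper we ask what happens to that approximability when the other periods are put back.

Each of the two decisions is well understood on its own. With one plant, the problem is polynomially solvable (Wagner & Whitin, 1958) and its facility location reformulation has no integrality gap (Krarup & Bilde, 1977). General UFL with $n$ clients has a $(1+\ln n)$-approximation (Hochbaum, 1982). For metric UFL, Guha and Khuller (1999) proved a lower bound of $\alpha(1)\approx1.463$. This bound was recently attained by Hajiaghayi, Mahdian and Mirrokni (2026), following a result on $k$-median by OpenAI (2026).

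Less is known when the decisions are combined. Sambasivan and Schmidt (2002) and Nascimento, Resende and Toledo (2010) designed heuristics for capacitated multi-plant problems. Herer and Tzur (2001) solved a two-location model in polynomial time. Jiao and Ravi (2019) and Byrka and Lewandowski (2019) obtained constant ratios for a location and inventory model in which facilities are opened once for the whole horizon and stock is kept at the clients. We know of no earlier constant ratio for the multi-plant problem, in which setups are paid in each period and goods may be stored and forwarded at every plant.

The closest earlier model is priority facility location (Ravi & Sinha, 2004). There the costs form a metric, but a client may only use facilities of a high enough level. Mahdian (2004) obtained the ratio 3 by scanning the facilities in order of level within the primal-dual method. Greedy augmentation reduces this to 1.853 (Li, Wang & Wu, 2013); see Luo (2026) for recent work. Our problem does not fit that model, but we borrow the idea of an ordered scan.

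Our main contribution is to show that the approximability of multi-plant lot-sizing with linear transfer costs is governed by how far these costs can fall. Call them *$\kappa$-monotone* if any transfer can be made in the same or any earlier period, in either direction, for at most $\kappa$ times its cost. We prove the following.

* For $\kappa=1$, that is, for symmetric nondecreasing transfer costs, there is a 1.658-approximation (Theorem 5).
* As $\kappa$ grows, upper and lower bounds on the ratio agree up to an additive $o(1)$ (Corollary 9).
* For symmetric nonincreasing transfer costs, the ratio $\ln n$ is essentially the best possible (Theorem 10).

The algorithms rest on the observation that the service costs satisfy one half of the metric inequalities. Given this observation, the arguments for priority facility location would yield 1.853 for $\kappa=1$. We obtain the smaller ratio by rounding a linear program in one chronological pass. For $\kappa=1$ we do not close the gap between 1.463 and 1.658.

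Section 2 defines the problem and derives the one-sided inequality. Section 3 describes the rounding procedure, which Sections 4 and 5 apply to $\kappa=1$ and to general $\kappa$. Section 6 contains the lower bounds, and Section 7 concludes.

## 2 The uncapacitated multi-plant lot-sizing problem with $\kappa$-monotone transfer costs

An instance of the uncapacitated multi-plant lot-sizing problem (UMPLS) has plants $P=\{1,\dots,NP\}$ and periods $T=\{1,\dots,NT\}$. In period $t$, plant $p$ has a demand $d^p_t$, a setup cost $f^p_t$, a unit production cost $c^p_t$ and a unit holding cost $h^p_t$. Moving one unit from $p$ to $l\ne p$ within period $t$ costs $r^{pl}_t$. All data are nonnegative rationals. With variables $x,s,w,y$ for production, stock, transfers and setups, $s^p_0=0$, and $M$ equal to the total demand, the problem is

$$
\begin{aligned}
\min\ &\sum_{p\in P}\sum_{t\in T}\Big(f^p_ty^p_t+c^p_tx^p_t+h^p_ts^p_t+\sum_{l\ne p}r^{pl}_tw^{pl}_t\Big)\\
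&s^p_{t-1}+x^p_t+\sum_{l\ne p}w^{lp}_t=d^p_t+s^p_t+\sum_{l\ne p}w^{pl}_t&&\text{for }p\in P,\ t\in T,\\
&x^p_t\le My^p_t,\quad y^p_t\in\{0,1\}&&\text{for }p\in P,\ t\in T,\\
&x,s,w\ge0.
\end{aligned}
$$

This is the model of Cunha et al. (2020) without fixed transfer costs. Items do not interact in that case, so our results hold for any number of items.

For a rational $\kappa\ge1$, the transfer costs are *$\kappa$-monotone* if

$$
r^{pl}_t\le\kappa\min\{r^{pl}_{t'},\,r^{lp}_{t'}\}\qquad\text{for all }p\ne l\text{ and }t\le t'. \tag{1}
$$

No condition is placed on $d$, $f$, $c$ or $h$.

Consider the network on the nodes $(p,t)$ with holding arcs $(p,t)\to(p,t+1)$ of length $h^p_t$ and transfer arcs $(p,t)\to(l,t)$ of length $r^{pl}_t$. Regard every node as a *facility*, and number the facilities $1,\dots,N$ in nondecreasing order of period. Regard the $n$ nodes with positive demand as *clients*. Write $f_i$, $c_i$ and $d_j$ for the data of facility $i$ and client $j$, and let

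$$v_{ij}=c_i+\operatorname{dist}(i,j)\in[0,\infty].$$

Once the set $S$ of setups is fixed, it is optimal to serve every demand along a shortest path. Hence UMPLS amounts to minimizing

$$z(S)=\sum_{i\in S}f_i+\sum_jd_j\min_{i\in S}v_{ij}.$$

Its linear relaxation is

$$
z_{LP}=\min\Big\{\sum_if_iy_i+\sum_{i,j}d_jv_{ij}\xi_{ij}\ :\ \sum_i\xi_{ij}=1\ \ \forall j,\quad 0\le\xi_{ij}\le y_i\ \ \forall i,j\Big\}, \tag{2}
$$

where $\xi_{ij}$ is fixed at zero if $v_{ij}=\infty$.

The costs $v_{ij}$ need not be metric, even for $\kappa=1$. Take two plants and two periods with $c=h=0$. Let transfers cost 0 in period 1 and 1 in period 2, and put a client at each plant in period 2. Facility $(1,1)$ serves both clients for free, so a metric would place them at the same point. Even with priorities, one client would then be at least as cheap to serve as the other from every facility. However, facility $(1,2)$ serves them at costs $0$ and $1$, and facility $(2,2)$ at costs $1$ and $0$.

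The following one-sided inequality does hold.

**Proposition 1.** *If the transfer costs are $\kappa$-monotone, then for all facilities $i'<i$ and all clients $j,k$,*

$$v_{i'k}\le\kappa\,(v_{i'j}+v_{ij})+v_{ik}. \tag{3}$$

*Proof.* Assume that the right-hand side is finite, and let $t$ be the period of $i$. The period of $i'$ is at most $t$ and that of $j$ is at least $t$. A shortest path from $i'$ to $j$ therefore visits a node $u$ of period $t$. Let $W$ be its part from $u$ to $j$, and let $W'$ be a shortest path from $i$ to $j$. Both lie in periods $t,\dots,NT$.

Perform the transfers of $W$ in order, and then those of $W'$ in reverse order and direction, all in period $t$. This is a walk from $u$ to $i$. By (1), its length is at most $\kappa(\operatorname{dist}(u,j)+\operatorname{dist}(i,j))$. Consequently

$$v_{i'k}\le c_{i'}+\operatorname{dist}(i',u)+\kappa\big(\operatorname{dist}(u,j)+\operatorname{dist}(i,j)\big)+\operatorname{dist}(i,k),$$

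which implies (3). ∎

Sections 3 to 5 use no other property of the instance. They apply to every UFL instance whose facilities are given in an order satisfying (3).

## 3 Rounding the relaxation in chronological order

In this section, we describe a procedure that considers each setup once and accepts it if its discounted savings cover its cost. It is independent rounding of a scaled fractional solution (Chudak & Shmoys, 2003; Byrka & Aardal, 2010), derandomized by conditional expectations (Raghavan, 1988). The clustering step that usually guarantees each client a nearby facility is absent. We will instead choose the savings so that the acceptance rule provides this guarantee itself.

Fix an optimal solution $(\xi,y)$ of (2) and a number $\gamma>0$. For $z\ge0$ and $0\le i\le N$, define

$$
m_j(z)=\sum_{\ell:\,v_{\ell j}\le z}\xi_{\ell j},\qquad
E^i_j(z)=\prod_{\ell>i:\,v_{\ell j}\le z}e^{-\gamma\xi_{\ell j}}. \tag{4}
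$$

Thus $E^0_j=e^{-\gamma m_j}$, $E^N_j=1$ and $E_j^i\ge e^{-\gamma}$. The discount $E^i_j(z)$ is the probability that independent rounding of the facilities after $i$ fails to serve $j$ at unit cost $z$ or less. Also put

$$F^*=\sum_if_iy_i,\qquad V_j=\sum_iv_{ij}\xi_{ij}=\int_0^\infty(1-m_j(z))\,dz,\qquad V^*=\sum_jd_jV_j,$$

so that $z_{LP}=F^*+V^*$.

The procedure, which we call the *sweep*, receives a finite measure $\nu_j$ on $[0,\infty)$ for each client. It starts with $S=\emptyset$. Let $D^i_j=\min\{v_{\ell j}:\ell\in S,\ \ell\le i\}$, with $\min\emptyset=\infty$. For $i=1,\dots,N$, the sweep computes

$$\Delta_i=\sum_j\int_{[v_{ij},\,D^{i-1}_j)}E^i_j\,d\nu_j$$

and adds $i$ to $S$ if and only if $\Delta_i\ge f_i$. We write $D_j=D^N_j$.

**Lemma 2.** *The output of the sweep satisfies*

$$\sum_{i\in S}f_i+\sum_j\nu_j\big([0,D_j)\big)\le\gamma F^*+\sum_j\int e^{-\gamma m_j}\,d\nu_j.$$

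*Proof.* Let

$$\Phi_i=\sum_{\ell\in S,\ \ell\le i}f_\ell+\sum_j\int_{[0,D^i_j)}E^i_j\,d\nu_j,\qquad \theta_i=\min\{1,\gamma y_i\}.$$

The difference $E^i_j(z)-E^{i-1}_j(z)$ vanishes for $z<v_{ij}$. For $z\ge v_{ij}$ it equals $(1-e^{-\gamma\xi_{ij}})E^i_j(z)\le\theta_iE^i_j(z)$.

If $i$ is rejected, then $\Phi_i-\Phi_{i-1}\le\theta_i\Delta_i\le\theta_if_i$. If $i$ is accepted, then

$$\Phi_i-\Phi_{i-1}\le\theta_i\Delta_i+f_i-\Delta_i=f_i-(1-\theta_i)\Delta_i\le\theta_if_i.$$

Summing over $i$ gives $\Phi_N\le\gamma F^*+\Phi_0$, as claimed. ∎

The next lemma limits how much of the savings the discount can remove.

**Lemma 3.** *For every client $j$ and $0\le u\le z$,*

$$\gamma\sum_{i:\,v_{ij}\le u}\xi_{ij}E^i_j(z)\ \ge\ e^{-\gamma m_j(z)}\big(e^{\gamma m_j(u)}-1\big).$$

*Proof.* By (4), $E^i_j(z)\ge e^{-\gamma(m_j(z)-m_j(u))}E^i_j(u)$. If $v_{ij}\le u$, then $\gamma\xi_{ij}E^i_j(u)\ge E^i_j(u)-E^{i-1}_j(u)$. This difference is zero for all other $i$, so the differences sum to $1-e^{-\gamma m_j(u)}$. Combining the two estimates gives the result. ∎

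To compute with rational numbers, fix $\varepsilon>0$. Replace each factor in (4) by a rational that is at least as large, at most $(1+\varepsilon)^{1/N}$ times as large, and at most 1. Lemma 3 remains true, and the last sum in Lemma 2 is multiplied by at most $1+\varepsilon$. The parameters of the measures constructed below then solve triangular rational linear systems of polynomial size. We omit the factor $1+\varepsilon$ from the calculations, since the stated ratios leave room for it.

## 4 A 1.658-approximation for symmetric nondecreasing transfer costs

In this section, $\kappa=1$. We give each client a ceiling $\pi_j$ on its unit service cost, and we let $\nu_j$ have density $d_j$ on $[0,\pi_j)$. The ceilings must be high enough for the sweep to respect them, and low enough for $z_{LP}$ to pay for them. Their construction combines the radii of Mettu and Plaxton (2003) with the dual ascent of Jain and Vazirani (2001), applied here to discounted savings.

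Let $g_{ij}(z)=\int_{v_{ij}}^{z}E^i_j(u)\,du$ if $z>v_{ij}$, and $g_{ij}(z)=0$ otherwise. Pairs with $v_{ij}=\infty$ are omitted from all sums.

**Lemma 4.** *One can compute in polynomial time a set $Q$ of facilities, numbers $\rho_i\ge0$ for $i\in Q$, and finite numbers $\pi_j$ such that*

1. *$\pi_j=\min_{i\in Q}(\rho_i+v_{ij})$ for every client $j$;*
2. *$\sum_jd_j\,g_{ij}(\min\{\pi_j,\rho_i-v_{ij}\})=f_i$ for every $i\in Q$;*
3. *$\sum_jd_j\,g_{ij}(\pi_j-2v_{ij})\le f_i$ for every facility $i$.*

*Proof.* Start with $Q=\emptyset$ and all $\pi_j=\infty$. For $i\notin Q$ and $\rho\ge0$, let

$$H_i(\rho)=\sum_jd_j\,g_{ij}(\min\{\pi_j,\rho-v_{ij}\}).$$

This function is continuous, nondecreasing and piecewise linear with polynomially many pieces, and $H_i(0)=0$. As long as some $i\notin Q$ and some $\rho$ satisfy $H_i(\rho)=f_i$, choose such a pair with $\rho$ smallest. Add $i$ to $Q$, set $\rho_i=\rho$, and update the $\pi_j$ according to property 1.

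An update can only decrease the functions $H$, so the chosen values of $\rho$ are nondecreasing. From the moment $i$ is chosen, every update therefore lowers $\pi_j$ to a value that is at least $\rho_i$. This does not change $\min\{\pi_j,\rho_i-v_{ij}\}$, and property 2 follows.

At termination, $H_i(\rho)<f_i$ for all $i\notin Q$ and all $\rho$. Suppose that $\pi_j=\infty$, and take a facility $i$ with $v_{ij}<\infty$. Then $i\notin Q$, and $H_i$ is unbounded because $d_j>0$ and $E^i_j\ge e^{-\gamma}$. This contradiction shows that all $\pi_j$ are finite.

For $i\notin Q$, property 3 follows by taking $\rho$ large. For $i\in Q$, it follows from property 2, because property 1 gives $\pi_j-2v_{ij}\le\min\{\pi_j,\rho_i-v_{ij}\}$. ∎

**Theorem 5.** *For UMPLS with symmetric nondecreasing transfer costs, a plan of cost at most $1.658\,z_{LP}$ can be computed in deterministic polynomial time.*

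*Proof.* Let $\gamma=1.113$ and $q=e^{-\gamma}=0.32857\ldots$. Apply Lemma 4, and run the sweep with the measures $\nu_j$ of density $d_j$ on $[0,\pi_j)$. Then

$$\Delta_i=\sum_jd_j\,g_{ij}(\min\{\pi_j,D^{i-1}_j\}).$$

We first show that $D_k\le\pi_k$ for every client $k$. Choose $i\in Q$ with $\pi_k=\rho_i+v_{ik}$. If $i\in S$, then $D_k\le v_{ik}\le\pi_k$. Otherwise $\Delta_i<f_i$, and comparison with property 2 yields a client $j$ with $D^{i-1}_j<\rho_i-v_{ij}$. Hence some $i'\in S$ with $i'<i$ has $v_{i'j}+v_{ij}<\rho_i$. By (3), $v_{i'k}<\rho_i+v_{ik}=\pi_k$.

It follows that $\nu_j([0,D_j))=d_jD_j$ for all $j$, and Lemma 2 gives

$$z(S)\le\gamma F^*+\sum_jd_j\int_0^{\pi_j}e^{-\gamma m_j(z)}\,dz. \tag{5}$$

Let $G_j=\sum_i\xi_{ij}\,g_{ij}(\pi_j-2v_{ij})$. Property 3 and $\xi_{ij}\le y_i$ imply

$$\sum_jd_jG_j\le F^*. \tag{6}$$

We claim that every client satisfies

$$\int_0^{\pi_j}e^{-\gamma m_j(z)}\,dz\le\frac{\gamma q}{1-q}\,G_j+(1+2q)V_j. \tag{7}$$

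For $u\in[0,\pi_j/3]$, put $a=m_j(u)$ and $b=m_j(\pi_j-2u)$, so that $0\le a\le b\le1$. We split integrals over $[0,\pi_j]$ at $\pi_j/3$, substituting $z=u$ on the left part and $z=\pi_j-2u$ on the right part. This gives

$$\int_0^{\pi_j}e^{-\gamma m_j(z)}\,dz=\int_0^{\pi_j/3}\big(e^{-\gamma a}+2e^{-\gamma b}\big)\,du,\qquad V_j\ge\int_0^{\pi_j/3}(3-a-2b)\,du.$$

Facility $i$ contributes $\xi_{ij}E^i_j(z)$ to the integrand of $G_j$ exactly when $v_{ij}\le\min\{z,(\pi_j-z)/2\}$. Under either substitution this condition reads $v_{ij}\le u$. Lemma 3 therefore gives

$$\gamma G_j\ge\int_0^{\pi_j/3}\Big(1-e^{-\gamma a}+2e^{-\gamma b}\big(e^{\gamma a}-1\big)\Big)\,du.$$

After collecting terms, (7) follows from the pointwise inequality

$$\psi(a,b):=\big(1+2e^{-\gamma(b-a)}\big)\frac{e^{-\gamma a}-q}{1-q}-(1+2q)(3-a-2b)\le0.$$

The fraction lies in $[0,1]$, so $\partial\psi/\partial b\ge2(1+2q)-2\gamma>0$ for $b\ge a$. It thus suffices to consider $b=1$. Put $\tau=\gamma(1-a)\in[0,\gamma]$ and $\varphi(\tau)=e^\tau+1-2e^{-\tau}$. Since $q\varphi(\gamma)/(1-q)=1+2q$, we have

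$$\psi(a,1)=\frac{q}{1-q}\,\chi(\tau),\qquad\text{where }\chi(\tau)=\varphi(\tau)-\frac{\tau}{\gamma}\varphi(\gamma).$$

Now $\chi(0)=\chi(\gamma)=0$. Moreover $\chi'(0)=3-\varphi(\gamma)/\gamma<0$, because $\varphi(\gamma)>3.38>3\gamma$. The function $\chi$ is concave on $[0,\frac12\ln2]$, so it is nonpositive there. It is convex on $[\frac12\ln2,\gamma]$ and nonpositive at both ends of this interval. Hence $\chi\le0$ on $[0,\gamma]$, which proves (7).

Combining (5), (6) and (7), we obtain

$$z(S)\le\frac{\gamma}{1-q}\,F^*+(1+2q)\,V^*.$$

Both coefficients are below $1.6577$. ∎

**Corollary 6.** *For symmetric nondecreasing transfer costs, the integrality gap of the facility location reformulation (2) is at most 1.658.*

## 5 Approximation of the problem with $\kappa$-monotone transfer costs

In this section, we treat general $\kappa$. The ceilings now come from filtering (Lin & Vitter, 1992). To enforce them, we add a point mass to each measure.

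**Theorem 7.** *Fix rationals $\kappa\ge1$, $\gamma>0$, $0<\mu<1$ and $\varepsilon>0$. For UMPLS with $\kappa$-monotone transfer costs, one can compute in deterministic polynomial time a plan whose cost is at most $1+\varepsilon$ times*

$$\frac{\gamma}{1-e^{-\gamma\mu}}\,F^*+\Big(1+\frac{(1+2\kappa)e^{-\gamma}}{1-\mu}\Big)V^*. \tag{8}$$

*In particular, with $\alpha=\alpha(\kappa)$, there is an algorithm of ratio $\alpha+O(\ln\alpha/\alpha)$ relative to $z_{LP}$.*

*Proof.* Let $R_j=\min\{z:m_j(z)\ge\mu\}$ and $N_j=\{i:v_{ij}\le R_j\}$. Since $m_j(z)<\mu$ for $z<R_j$, we have $V_j\ge(1-\mu)R_j$.

Start with $B_j=0$ for all clients, and consider them in nondecreasing order of $R_j$. Raise each $B_j$ as far as the constraints

$$\sum_{j:\,i\in N_j}B_jE^i_j(R_j)\le f_i,\qquad i=1,\dots,N, \tag{9}$$

allow. Let $\nu_j$ consist of the density $d_j$ on $[0,(1+2\kappa)R_j)$ together with a point mass $B_j$ at $R_j$. Run the sweep with these measures.

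Consider a client $k$. After its turn, (9) is tight for some $i\in N_k$, and all clients contributing to that constraint have $R_j\le R_k$. If $i\in S$, then $D_k\le R_k$. Otherwise $\Delta_i<f_i$, so the point mass of some contributing client $j$ lies outside $[v_{ij},D^{i-1}_j)$. As $v_{ij}\le R_j$, this means $D^{i-1}_j\le R_j$. Inequality (3) then gives

$$D_k\le2\kappa R_j+R_k\le(1+2\kappa)R_k.$$

In both cases $\nu_k([0,D_k))\ge d_kD_k$. Hence $z(S)$ is at most the right-hand side of Lemma 2, which we now estimate.

By (9), $\xi_{ij}\le y_i$, and Lemma 3 with $u=z=R_j$,

$$F^*\ge\sum_jB_j\sum_{i\in N_j}\xi_{ij}E^i_j(R_j)\ge\frac{e^{\gamma\mu}-1}{\gamma}\sum_jB_je^{-\gamma m_j(R_j)}.$$

The point masses thus contribute at most $\gamma F^*/(e^{\gamma\mu}-1)$. By convexity, $e^{-\gamma m}\le1-m+e^{-\gamma}$ for $m\in[0,1]$. The density of client $j$ thus contributes at most

$$d_j\big(V_j+e^{-\gamma}(1+2\kappa)R_j\big)\le d_jV_j\Big(1+\frac{(1+2\kappa)e^{-\gamma}}{1-\mu}\Big).$$

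Adding these contributions to $\gamma F^*$ gives (8).

For the last assertion, take $\mu=2\ln\alpha/\alpha\le2/e$ and $\gamma=\alpha-\ln(1-\mu)$. The coefficient of $V^*$ is then $1+(1+2\kappa)e^{-\alpha}=\alpha+e^{-\alpha}$. The coefficient of $F^*$ is at most $\gamma/(1-\alpha^{-2})=\alpha+O(\ln\alpha/\alpha)$. Sufficiently close rational values of $\mu$ and $\gamma$, with $\varepsilon\le\alpha^{-2}$, give the stated ratio. ∎

## 6 Hardness of approximation

In this section, we give two reductions from set cover. An instance of set cover consists of a family of subsets whose union is $\{1,\dots,n\}$, and the goal is to find a smallest subfamily with the same union. Dinur and Steurer (2014) proved that, for every $\varepsilon>0$, approximating it within $(1-\varepsilon)\ln n$ is NP-hard.

The first reduction uses the iteration of Guha and Khuller (1999). The new ingredient is a two-period network in which the bound (3) is attained.

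**Theorem 8.** *Let $\kappa\ge1$ be rational and let $1\le\alpha'<\alpha(\kappa)$. Unless P = NP, UMPLS with $\kappa$-monotone transfer costs has no $\alpha'$-approximation. This holds even with two periods, symmetric transfer costs and no holding costs.*

*Proof.* Write $\alpha=\alpha(\kappa)$. For $\lambda=\alpha-1=2\kappa e^{-\alpha}$, the function $\beta\mapsto\lambda\beta+1+2\kappa e^{-\beta}$ is minimized at $\beta=\alpha$, with value $\alpha^2>\alpha'(1+\lambda)$. The minimum depends continuously on $\lambda$. We can therefore fix a rational $\lambda>0$ and an $\eta>0$ such that

$$\lambda\beta+1+2\kappa e^{-\beta}\ge\alpha'(1+\lambda)+\lambda\eta\qquad\text{for all }\beta. \tag{10}$$

Consider a set cover instance with optimum $K$, and a nonempty set $U$ of elements still to be covered. Create a plant for each set $A$, for each $e\in U$, and for each pair $(A,e)$ with $e\in A\cap U$. Let $\Omega=1+2\kappa$, and use the following symmetric transfer costs.

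| Pair of plants | Period 1 | Period 2 |
|---|---|---|
| $A$ and $(A,e)$ | $0$ | $\Omega$ |
| $(A,e)$ and $e$ | $\kappa$ | $1$ |
| any other pair | $\Omega$ | $\Omega$ |

These costs satisfy (1). The only demands are one unit at each plant $e\in U$ in period 2. Holding is free, and every setup costs $\lambda|U|/K$. The unit production cost is 0 at the plants $A$ in period 1, and $\Omega$ elsewhere.

A cover with $K$ sets gives a plan of cost $(1+\lambda)|U|$. The unit for $e$ moves from a set $A\ni e$ of the cover to $(A,e)$ in period 1, and on to $e$ in period 2.

Conversely, call $A$ *selected* in a plan if its plant is set up in period 1. Every delivered unit costs at least 1. Suppose that a unit reaches $e$ at cost less than $\Omega$. It must start at a selected set $A$ and avoid all transfers of cost $\Omega$. If it made two transfers of cost $\kappa$ in period 1, the second would end at a pair plant, and reaching $e$ from there would bring its cost to at least $2\kappa+1$. So it makes at most one, and it ends period 1 at $(A,e')$ or at $e'$ for some $e'\in A$. In period 2, the only element plant it can then reach is $e'$. Hence $e\in A$.

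Now run an $\alpha'$-approximation on this instance. Suppose that it selects $\beta K$ sets and leaves a fraction $u$ of $U$ uncovered. By the preceding paragraphs,

$$\lambda\beta+1+2\kappa u\le\alpha'(1+\lambda).$$

In particular, $\beta\le\bar\beta:=\alpha'(1+\lambda)/\lambda$. If $u>0$, then applying (10) at $\ln(1/u)$ gives

$$\ln(1/u)\ge\beta+\eta\ge(1+\eta/\bar\beta)\,\beta,$$

and so $u<1$.

Keep the selected sets, and repeat with the uncovered elements until none remain. Over all rounds but the last, the values $\ln(1/u)$ sum to at most $\ln n$. The resulting cover therefore has at most

$$K\Big(\frac{\ln n}{1+\eta/\bar\beta}+\bar\beta\Big)$$

sets. Since $K$ is unknown, we try every value and abandon any run in which a round makes no progress. For some fixed $\varepsilon>0$ and all large $n$, this approximates set cover within $(1-\varepsilon)\ln n$, so P = NP. ∎

The number $\alpha=\alpha(\kappa)$ satisfies $\alpha+\ln(\alpha-1)=\ln(2\kappa)$. Theorems 7 and 8 thus have the following consequence.

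**Corollary 9.** *Unless P = NP, the infimum of the ratios achievable in polynomial time for UMPLS with $\kappa$-monotone transfer costs is, as $\kappa\to\infty$,*

$$\alpha(\kappa)+O\Big(\frac{\ln\ln\kappa}{\ln\kappa}\Big)=\ln\kappa-\ln\ln\kappa+\ln2+o(1).$$

In the instances above, some transfer costs rise and others fall. The second reduction shows that Theorem 5 has no counterpart when they all move downward.

**Theorem 10.** *For every $\varepsilon>0$, it is NP-hard to approximate UMPLS with symmetric nonincreasing transfer costs within $(1-\varepsilon)\ln n$, where $n$ is the number of positive demands. This holds even with unit setup costs and no production or holding costs.*

*Proof.* Given a set cover instance with $n\ge2$ elements, let $L=n^2$. Create $n$ periods, a plant for each set and a plant for each element. The only demands are $d_e=L^{2e-2}$ at plant $e$ in period $e$, for $e=1,\dots,n$. A transfer between $e$ and a set containing $e$ costs $L^{1-2e}$ per unit in the periods $t\ge e$. Every other transfer costs 1 per unit. These costs are symmetric and nonincreasing, and they have polynomial encoding length.

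Given a cover with $K$ sets, produce at those sets in period 1 and ship to each $e$ in period $e$. This costs $K+n/L=K+1/n$.

Conversely, consider a plan of cost $z$ that serves each demand along a shortest path. For each setup at a set plant, take that set. For each setup at an element plant, and for each element whose demand costs at least 1 to serve, take any set containing the element. At most $z$ sets are taken.

It remains to check that an element $e$ served at cost less than 1 is covered. Its path lies in the periods $1,\dots,e$ and uses only transfers of unit cost below $1/d_e=L^{2-2e}\le1$. In these periods, transfers between a set and an element $e'>e$ cost 1. Those between a set and an element $e'<e$ cost at least $L^{3-2e}$. Thus the path uses only transfers between $e$ and sets containing $e$. It starts with a setup at one of these plants, so $e$ is covered.

A ratio of $(1-\varepsilon)\ln n$ for UMPLS would therefore give the ratio $(1+1/n)(1-\varepsilon)\ln n$ for set cover. This is below $(1-\varepsilon/2)\ln n$ for large $n$. ∎

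This bound is asymptotically tight, since the algorithm of Hochbaum (1982) minimizes $z(S)$ within $1+\ln n$ for arbitrary costs.

## 7 Concluding remarks

We have studied when the constant approximability of symmetric facility location extends to multi-plant lot-sizing. It extends when transfer costs never fall, however the other costs vary, and it can be lost entirely when they never rise. For $\kappa$-monotone costs, the best ratio is $\alpha(\kappa)$ up to an additive term that vanishes as $\kappa$ grows.

We have not determined the exact ratio for any fixed $\kappa$. For symmetric nondecreasing costs it lies between 1.463 and 1.658. A constant ratio should not be expected once fixed transfer costs are allowed. One period with symmetric costs then contains the cost-distance problem, which has no constant approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$ (Chuzhoy, Gupta, Naor & Sinha, 2008).

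## References

Byrka, J., & Aardal, K. (2010). An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. *SIAM Journal on Computing, 39*(6), 2212–2231.

Byrka, J., & Lewandowski, M. (2019). *Concave connection cost facility location and the star inventory routing problem.* arXiv:1912.00770.

Chudak, F. A., & Shmoys, D. B. (2003). Improved approximation algorithms for the uncapacitated facility location problem. *SIAM Journal on Computing, 33*(1), 1–25.

Chuzhoy, J., Gupta, A., Naor, J., & Sinha, A. (2008). On the approximability of some network design problems. *ACM Transactions on Algorithms, 4*(2).

Cunha, J. O., Kramer, H. H., & Melo, R. A. (2020). *On the computational complexity of uncapacitated multi-plant lot-sizing problems.* arXiv:2003.04438.

Dinur, I., & Steurer, D. (2014). Analytical approach to parallel repetition. In *Proceedings of STOC* (pp. 624–633).

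Guha, S., & Khuller, S. (1999). Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms, 31*(1), 228–248.

Hajiaghayi, M., Mahdian, M., & Mirrokni, V. (2026). *Metric facility location at the approximation threshold.* arXiv:2611.35229.

Herer, Y. T., & Tzur, M. (2001). The dynamic transshipment problem. *Naval Research Logistics, 48*(5), 386–408.

Hochbaum, D. S. (1982). Heuristics for the fixed cost median problem. *Mathematical Programming, 22*, 148–162.

Jain, K., & Vazirani, V. V. (2001). Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM, 48*(2), 274–296.

Jiao, Y., & Ravi, R. (2019). *Inventory routing problem with facility location.* arXiv:1905.00148.

Krarup, J., & Bilde, O. (1977). Plant location, set covering and economic lot size: An $O(mn)$-algorithm for structured problems. In *Numerische Methoden bei Optimierungsaufgaben* (Vol. 3, pp. 155–180). Birkhäuser.

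Li, G., Wang, Z., & Wu, C. (2013). Approximation algorithms for the stochastic priority facility location problem. *Optimization, 62*(7), 919–928.

Lin, J.-H., & Vitter, J. S. (1992). $\epsilon$-approximations with minimum packing constraint violation. In *Proceedings of STOC* (pp. 771–782).

Luo, H. (2026). *Exact-quota facility location: A transfer framework and three approximation guarantees.* arXiv:2611.18262.

Mahdian, M. (2004). *Facility location and the analysis of algorithms through factor-revealing programs.* PhD thesis, MIT.

Mettu, R. R., & Plaxton, C. G. (2003). The online median problem. *SIAM Journal on Computing, 32*(3), 816–832.

Nascimento, M. C. V., Resende, M. G. C., & Toledo, F. M. B. (2010). GRASP heuristic with path-relinking for the multi-plant capacitated lot sizing problem. *European Journal of Operational Research, 200*(3), 747–754.

OpenAI. (2026). *The approximation threshold for metric $k$-median.* Preprint, github.com/openai/math.

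Raghavan, P. (1988). Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences, 37*(2), 130–143.

Ravi, R., & Sinha, A. (2004). Multicommodity facility location. In *Proceedings of SODA* (pp. 342–349).

Sambasivan, M., & Schmidt, C. P. (2002). A heuristic procedure for solving multi-plant, multi-item, multi-period capacitated lot-sizing problems. *Asia-Pacific Journal of Operational Research, 19*, 87–105.

Wagner, H. M., & Whitin, T. M. (1958). Dynamic version of the economic lot size model. *Management Science, 5*(1), 89–96.
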